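\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumerate}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\mathsf T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\bh}{\mathbf h}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the Properties of Closed-form Estimators
for the Beta Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Xiao showed that two types of closed-form estimators for the beta
distribution are positive, strongly consistent and asymptotically normal, with
explicit covariance matrices. This paper gives a shorter, self-contained proof
for both types and all shape parameters. It rests on two observations. First,
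one integration by parts on the logit scale gives the covariance of any two of
the estimating functions, so no table of mixed log-moments is needed. Second,
the denominators of both types are controlled by the covariance of an
observation with an increasing function of it, in the sample and in the
population alike. The proof also corrects a misprinted coefficient in the
covariance matrix of the second type.
\end{abstract}

\section{Introduction}

The beta distribution is a standard model for proportions, but its maximum
likelihood (ML) estimators can only be found by iteration, and its explicit
moment estimators are inefficient. The gamma distribution poses the same
dilemma. There, \citet{ye} obtained explicit and nearly efficient estimators
from the score equations of a larger family, and their work prompted a search
for analogues in the beta case.

\citet{tamae} found one such analogue, the score-adjusted moment (SAM)
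estimators, together with its asymptotic covariance matrix. \citet{papadatos}
reached the same estimators by a Stein-type identity and analysed them with
$U$-statistics and the delta method. \citet{chen} rederived them and introduced
a second type, the refined score-adjusted estimators. Their main results,
Propositions 1 and 2 of that paper, give the positivity, the strong consistency
and the limiting normal law of the two types. The proofs draw on a table of
twenty-two variances and covariances, whose derivations are omitted. For the
first type these enter a five-dimensional delta method. For the second type they
enter the sandwich formula of \citet{hansen}, and the denominator is treated by
symmetrizing a double sum and then a double integral.

Later papers placed the estimators in wider classes. \citet{oiko} extended the
SAM estimators to the Dirichlet distribution, again with the delta method and a
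table of moments. \citet{ebner} identified them as an instance of Stein's method
of moments. The general limit theorem of that method assumes a nonsingular
Jacobian and leaves the covariance of the estimating functions as an
expectation. \citet{vila} treated a class containing both types by a
ten-dimensional delta method. Their Theorem 5.1 leaves the covariance as a
matrix product, and their Theorem 5.2, which checks its hypotheses for a family
containing the second type, is stated for $\beta>1$. The substance of the two
propositions therefore lies in two steps that general theory does not supply:
showing that the denominators do not vanish, and evaluating the covariances.

To fix notation, let $X_1,\dots,X_n$ be independent copies of
$X\sim\mathrm{Beta}(\alpha,\beta)$, where $\alpha,\beta>0$. Put
$\theta=(\alpha,\beta)^\tr$, $s=\alpha+\beta$, $Y=1-X$ and $y=1-x$. The density
of $X$ is
\[
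f(x)=x^{\alpha-1}y^{\beta-1}/\cB(\alpha,\beta),\qquad 0<x<1,
\]
with $\cB$ the beta function. For a function $h$ on $(0,1)$ we write $\E[h]$ for
$\E[h(X)]$ and $\bar h$ for $n^{-1}\sum_i h(X_i)$. The digamma and trigamma
functions are $\psi$ and $\psi_1$. The \emph{mirror image} of a statement is
obtained by exchanging $x$ with $y$ and $\alpha$ with $\beta$.

The aim of this paper is to reduce each of the two steps to a few lines. The
covariances follow from the single identity \eqref{eq:iso} below, after which
the only log-moments to be looked up are the first two moments of
$(\ln X,\ln Y)$. The denominators follow from the covariance inequality
\eqref{eq:cheb}. The tools are classical, although we prove them here. The
operator we use is the beta Stein operator of \citet{goldstein} and
\citet{dobler}, applied to estimation by \citet{ebner}. Identity \eqref{eq:iso}
is the one-dimensional integrated Bochner formula \citep[see][]{bakry} for the
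law of $\ln(X/Y)$, and \eqref{eq:cheb} is Chebyshev's inequality for monotone
functions. Our contribution is to show that these facts replace the
computations in the earlier proofs.

Section~\ref{sec:sam} sets up the tools and applies them to the SAM estimators.
Section~\ref{sec:refined} turns to the refined estimators.
Section~\ref{sec:num} checks the corrected covariance matrix in one case, and
Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Stein equations and moment-type estimators}\label{sec:sam}

Both types of estimators are built from $x$ and the four functions
\[
a=\ln x,\qquad b=\ln y,\qquad p=\frac{x\ln x}{y},\qquad q=\frac{y\ln y}{x}.
\]
Since $0<\ln(1/x)<1/x-1$, we have $-1<p<0$, and likewise $-1<q<0$. Let $\cP$ be
the set of polynomials in $x,a,b,p,q$, and let $D=xy\,\frac{d}{dx}$. Then
\begin{equation}\label{eq:D}
Dx=xy,\qquad Da=y,\qquad Db=-x,\qquad Dp=x+p,\qquad Dq=-y-q,
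\end{equation}
so $D$ maps $\cP$ into itself. The logit $L=a-b$ satisfies $DL=1$, so $D$ is
differentiation with respect to $L$. The Stein operator is
\[
Th=T_\theta h=Dh+wh,\qquad w=\alpha y-\beta x .
\]
A pair of test functions $\bh=(h_1,h_2)^\tr$ yields two estimating equations
$\overline{T_\theta\bh}=\mathbf 0$, both linear in $\theta$. The following lemma
is proved in Appendix~\ref{app:lemma}. Its second part is the usual sandwich
formula, which is elementary for linear equations.

\begin{lemma}\label{lem}\hfill
\begin{enumerate}[(i)]
\item Every function in $\cP$ is integrable against $f$. For $g,h\in\cP$ we have
$\E[Th]=0$ and
\begin{equation}\label{eq:iso}
\E[Tg\cdot Th]=\E[Dg\cdot Dh+s\,xy\,gh].
\end{equation}
\item Fix $h_1,h_2\in\cP$, and define the $2\times2$ matrices
\[
G=\E\begin{bmatrix}y\bh&-x\bh\end{bmatrix},\qquad
\Omega=\E\big[(D\bh)(D\bh)^\tr+s\,xy\,\bh\bh^\tr\big].
\]
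Suppose that $G$ is invertible and that the estimator $\hat\theta$ almost surely
solves $\overline{T_{\hat\theta}\bh}=\mathbf 0$ for $n\ge2$. Then
$\hat\theta\to\theta$ almost surely and
$\sqrt n(\hat\theta-\theta)\to^d N_2\big(\mathbf 0,G^{-1}\Omega(G^{-1})^\tr\big)$.
\item Let $\av{\cdot}$ denote the mean under a probability law on $(0,1)$ other
than a point mass. If $h$ is strictly increasing and integrable under this law,
then
\begin{equation}\label{eq:cheb}
\av{xh}-\av{x}\av{h}>0 .
\end{equation}
\end{enumerate}
\end{lemma}

The SAM estimators are
\begin{equation}\label{eq:sam}
\tilde\alpha=\frac{\overline X}{C},\qquad
\tilde\beta=\frac{\overline Y}{C},\qquad
C=\overline{X\ln X}-\overline X\cdot\overline{\ln X}
 +\overline{Y\ln Y}-\overline Y\cdot\overline{\ln Y}.
\end{equation}
Because $y=1-x$, the denominator equals $\overline{xL}-\bar x\bar L$. As
\citet{ebner} observed, these estimators correspond to $\bh=(1,L)^\tr$. Indeed,
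$T1=w$ and $TL=1+wL$. The equation $\bar w=0$ says that $\alpha=s\bar x$, that
is, $w=-s(x-\bar x)$, and the second equation then becomes $sC=1$.

The next statement is Proposition 1 of \citet{chen}. In the proof, given in
Appendix~\ref{app:p1}, we shift $L$ by a constant chosen to make $\Omega$
diagonal.

\begin{proposition}\label{p1}
Let $\tilde\theta=(\tilde\alpha,\tilde\beta)^\tr$ be given by \eqref{eq:sam}.
\begin{enumerate}[(i)]
\item For any data in $(0,1)$ that are not all equal, $\tilde\alpha$ and
$\tilde\beta$ are defined and positive.
\item For all $\alpha,\beta>0$, $\tilde\theta\to\theta$ almost surely.
\item For all $\alpha,\beta>0$,
$\sqrt n(\tilde\theta-\theta)\to^d N_2(\mathbf 0,\Sigma_1)$, where, with
$\Psi=\psi_1(\alpha)+\psi_1(\beta)$,
{\small
\[
\Sigma_1=\frac1{s+1}
\begin{bmatrix}
\alpha^3\beta\Psi+\alpha^2(s+1)-\alpha\beta&
\alpha^2\beta^2\Psi+(\beta-1)\alpha^2+(\alpha-1)\beta^2\\
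\alpha^2\beta^2\Psi+(\beta-1)\alpha^2+(\alpha-1)\beta^2&
\alpha\beta^3\Psi+\beta^2(s+1)-\alpha\beta
\end{bmatrix}.
\]
}
\end{enumerate}
\end{proposition}

\section{Refined score-adjusted estimators}\label{sec:refined}

In our notation the second estimators of \citet{chen} are
\begin{equation}\label{eq:ref}
\breve\alpha=\frac{(1+\bar p)\,\bar b+(1+\bar q)\,\bar p}
{\bar p\,\bar q-\bar a\,\bar b},\qquad
\breve\beta=\frac{(1+\bar q)\,\bar a+(1+\bar p)\,\bar q}
{\bar p\,\bar q-\bar a\,\bar b},
\end{equation}
where $\bar p$ and $\bar q$ are their $M_X$ and $M_Y$. These estimators were
derived from a generalized beta likelihood, but they also solve Stein equations.
Put
\[
A=\frac{\ln x}{y}=a+p,\qquad B=\frac{\ln y}{x}=b+q .
\]
From these definitions and \eqref{eq:D},
\begin{equation}\label{eq:AB}
\begin{aligned}
yA&=a,&\quad xA&=p,&\quad DA&=1+p,\\
xB&=b,&\quad yB&=q,&\quad DB&=-(1+q).
\end{aligned}
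\end{equation}
For $\bh=(A,-B)^\tr$ it follows that
\begin{equation}\label{eq:ee}
T\bh=\begin{bmatrix}1+p\\1+q\end{bmatrix}
+\begin{bmatrix}a&-p\\-q&b\end{bmatrix}
\begin{bmatrix}\alpha\\ \beta\end{bmatrix},
\end{equation}
and \eqref{eq:ref} is Cramer's rule for $\overline{T\bh}=\mathbf 0$. By
\eqref{eq:AB}, the matrices of Lemma~\ref{lem} are
\begin{equation}\label{eq:GO}
G=\E\begin{bmatrix}a&-p\\-q&b\end{bmatrix},\qquad
\Omega=\E\begin{bmatrix}
(1+p)^2+s\,ap&(1+p)(1+q)-s\,ab\\
(1+p)(1+q)-s\,ab&(1+q)^2+s\,bq
\end{bmatrix}.
\end{equation}

The next statement is Proposition 2 of \citet{chen}, with one coefficient
corrected. It is proved in Appendix~\ref{app:p2}.

\begin{proposition}\label{p2}
Let $\breve\theta=(\breve\alpha,\breve\beta)^\tr$ be given by \eqref{eq:ref}.
\begin{enumerate}[(i)]
\item For any data in $(0,1)$ that are not all equal, $\breve\alpha$ and
$\breve\beta$ are defined and positive.
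\item For all $\alpha,\beta>0$, $\breve\theta\to\theta$ almost surely.
\item For all $\alpha,\beta>0$,
$\sqrt n(\breve\theta-\theta)\to^d N_2(\mathbf 0,\Sigma_2)$, where
\[
\Sigma_2=
\frac1{(\kappa_{\alpha\beta}\kappa_{\beta\alpha}
-\tau_{\alpha\beta}\tau_{\beta\alpha})^2}
\begin{bmatrix}\kappa_{\beta\alpha}&\tau_{\alpha\beta}\\
\tau_{\beta\alpha}&\kappa_{\alpha\beta}\end{bmatrix}
\begin{bmatrix}\omega_{\alpha\beta}&\rho\\
\rho&\omega_{\beta\alpha}\end{bmatrix}
\begin{bmatrix}\kappa_{\beta\alpha}&\tau_{\beta\alpha}\\
\tau_{\alpha\beta}&\kappa_{\alpha\beta}\end{bmatrix}
\]
and
\begin{align*}
\kappa_{\alpha\beta}&=\psi(\alpha)-\psi(s),\qquad
\tau_{\alpha\beta}=\frac{\alpha[\psi(\alpha+1)-\psi(s)]}{\beta-1},\\
\omega_{\alpha\beta}&=
\frac{\beta+2(2\alpha+\beta-1)\kappa_{\alpha\beta}
+\alpha(s-1)[\psi_1(\alpha)-\psi_1(s)+\kappa_{\alpha\beta}^2]}{\beta-2},\\
\rho&=1+\tau_{\alpha\beta}+\tau_{\beta\alpha}
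+(s-1)[\psi_1(s)-\kappa_{\alpha\beta}\kappa_{\beta\alpha}].
\end{align*}
Reversed subscripts denote mirror images. The singularities of
$\tau_{\alpha\beta}$ at $\beta=1$ and of $\omega_{\alpha\beta}$ at $\beta=2$ are
removable, and the limiting values are used there.
\end{enumerate}
\end{proposition}

The arXiv version of \citet{chen}, to which we refer throughout, prints $s+1$ in
place of $s-1$ in $\rho$. This is a misprint: the table of moments in that paper
also leads to $s-1$, and the next section shows that $s+1$ is impossible.

\section{Numerical check}\label{sec:num}

Take $\alpha=\beta=1$ and put $z=\psi_1(2)=\pi^2/6-1\approx0.645$. The formulas
of Proposition~\ref{p2} give
\[
\kappa_{\alpha\beta}=-1,\qquad \tau_{\alpha\beta}=-z,\qquad
\omega_{\alpha\beta}=1,\qquad \rho=1-2z+(z-1)=-z .
\]
These values can be confirmed independently. At this point the estimating
functions \eqref{eq:ee} are $1+\ln x$ and $1+\ln y$, which are the ML scores.
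Hence $\Omega$ must be the Fisher information matrix, whose entries are indeed
$\psi_1(1)-\psi_1(2)=1$ and $-\psi_1(2)=-z$. The asymptotic variance of
$\breve\alpha$ is $1/(1-z^2)\approx1.712$, the Cram\'er--Rao bound, while that
of $\tilde\alpha$ is $(\pi^2+6)/9\approx1.763$. The coefficient $s+1$ would give
$\rho=z-2$ and assign to $\breve\alpha$ the negative variance
$(1-z)(1-3z)/(1-z^2)^2\approx-0.973$.

\section{Conclusion}\label{sec:con}

We have reproved both propositions of \citet{chen} for all $\alpha,\beta>0$ by
one method. Chebyshev's inequality settles the denominators for the sample and
the population at once, and the Bochner identity takes the place of the delta
method and the table of mixed moments. The intermediate form \eqref{eq:GO} may
also be convenient for computing standard errors, since it has no singularities
and involves no special functions.

\appendix
\section*{Appendix}
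\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\thesubsubsection}{A.\arabic{subsection}.\arabic{subsubsection}}

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}

(i) Since $x$, $p$ and $q$ are bounded, each $h\in\cP$ is bounded in absolute
value by a polynomial in $|\ln x|+|\ln y|$. Thus $hf$ is integrable, and
$xyfh=x^\alpha y^\beta h/\cB(\alpha,\beta)$ tends to zero at both endpoints. As
$Th\in\cP$ and $(xyfh)'=f\,Th$, we get $\E[Th]=0$. Next, $Dw=-s\,xy$, so the
product rule gives
\begin{align*}
Tg\cdot Th&=Dg\cdot Dh+wD(gh)+w^2gh,\\
T(wgh)&=-s\,xy\,gh+wD(gh)+w^2gh .
\end{align*}
The second line has mean zero because $wgh\in\cP$. Subtracting it from the first
and taking means proves \eqref{eq:iso}.

\medskip\noindent
(ii) Let $G_n$ be the sample mean of
$\begin{bmatrix}y\bh&-x\bh\end{bmatrix}$. Since $T_\theta\bh$ is affine in
$\theta$, the estimating equations say exactly that
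\[
G_n(\hat\theta-\theta)=-\overline{T_\theta\bh}.
\]
By (i), $T_\theta\bh$ has mean zero and covariance matrix $\Omega$. The strong
law of large numbers gives $G_n\to G$ and $\overline{T_\theta\bh}\to\mathbf 0$
almost surely. So, almost surely, $G_n$ is eventually invertible and
$\hat\theta\to\theta$. The limit law follows from the central limit theorem for
$\overline{T_\theta\bh}$ and Slutsky's lemma.

\medskip\noindent
(iii) With $m=\av{x}\in(0,1)$, the left side of \eqref{eq:cheb} is the mean of
$(x-m)(h(x)-h(m))$. This function vanishes at $m$ and is positive elsewhere.
\hfill$\square$

\subsection{Proof of Proposition \ref{p1}}\label{app:p1}

\subsubsection{Part (i)}

The function $L$ is strictly increasing. Applying \eqref{eq:cheb} to the
empirical law gives $C=\overline{xL}-\bar x\bar L>0$, so both ratios in
\eqref{eq:sam} are positive.

\subsubsection{Parts (ii) and (iii)}

Almost surely $X_1\ne X_2$, so $\tilde\theta$ exists for all $n\ge2$. Define two
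constants from the true parameters,
\[
c=\psi(\alpha+1)-\psi(\beta+1),\qquad k=s\,\E[xy]=\frac{\alpha\beta}{s+1}.
\]
Since the Stein operator is linear in the test function, $\tilde\theta$ also
solves the equations for $\bh=(1,L-c)^\tr$. We apply Lemma~\ref{lem}(ii) to this
pair, for which $D\bh=(0,1)^\tr$.

Weighting $f$ by $x$, $y$ or $xy$ and normalizing gives the beta density with
parameters $(\alpha+1,\beta)$, $(\alpha,\beta+1)$ or $(\alpha+1,\beta+1)$. By
\eqref{eq:L} and \eqref{eq:rec}, the means of $L-c$ under these three laws are
$1/\beta$, $-1/\alpha$ and $0$, and its variance under the third is
$v=\Psi-\alpha^{-2}-\beta^{-2}$. Therefore
\[
\Omega=\begin{bmatrix}k&0\\0&1+kv\end{bmatrix},\qquad
G=\frac1s\begin{bmatrix}\beta&-\alpha\\-\beta/\alpha&-\alpha/\beta\end{bmatrix},
\qquad
G^{-1}=\begin{bmatrix}\alpha/\beta&-\alpha\\-\beta/\alpha&-\beta\end{bmatrix}.
\]
The lemma now gives strong consistency and asymptotic normality. The first row
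of $G^{-1}\Omega(G^{-1})^\tr$ has the entries
\begin{align*}
k\alpha^2/\beta^2+\alpha^2(1+kv)&=\alpha^2(1+k\Psi)-k,\\
-k+\alpha\beta(1+kv)&=\alpha\beta(1+k\Psi)
-\frac{\alpha^2+\alpha\beta+\beta^2}{s+1}.
\end{align*}
With $k=\alpha\beta/(s+1)$, this is the first row of $\Sigma_1$. The remaining
diagonal entry is the mirror image of the first. \hfill$\square$

\subsection{Proof of Proposition \ref{p2}}\label{app:p2}

\subsubsection{Part (i)}

Let $\av{\cdot}$ be the mean under any law on $(0,1)$ that is not a point mass
and under which $a$ and $b$ are integrable. The number $-A(x)$ is the slope of
the chord of the strictly concave function $\ln$ over $[x,1]$, so $A$ is
strictly increasing. Since $xA=p$ and $A=a+p$, inequality \eqref{eq:cheb} for
$h=A$ reads $\av{y}\av{p}>\av{x}\av{a}$. Both $\av{a}$ and $\av{p}$ are
negative, so this inequality and its mirror image give
\[
0<\frac{\av{p}}{\av{a}}<\frac{\av{x}}{\av{y}},\qquad
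0<\frac{\av{q}}{\av{b}}<\frac{\av{y}}{\av{x}} .
\]
Multiplying them yields
\begin{equation}\label{eq:det}
\av{p}\av{q}<\av{a}\av{b}.
\end{equation}
(\citealp{vila}, also phrase nonsingularity under the beta law as a comparison
of two ratios of means.)

For the empirical law, \eqref{eq:det} says that the denominator in
\eqref{eq:ref} is negative. As in \citet{chen}, the numerators are negative
because $\bar a,\bar b<0$ and $-1<\bar p,\bar q<0$.

\subsubsection{Part (ii)}

By part (i), $\breve\theta$ almost surely exists for all $n\ge2$. For the beta
law, \eqref{eq:det} says that the matrix $G$ in \eqref{eq:GO} has positive
determinant. Hence Lemma~\ref{lem}(ii) applies and gives strong consistency.

\subsubsection{Part (iii)}

The same lemma gives the normal limit with covariance
$G^{-1}\Omega(G^{-1})^\tr$, so it remains to identify the entries in
\eqref{eq:GO}. We use three functions of mean zero. The first comes from
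\eqref{eq:ee}, and the other two follow from it by the rule
$T(hA)=h\,TA+A\,Dh$, where $A\,Da=a$ and $A\,Dp=p+ap+p^2$:
\begin{align*}
TA&=1+\alpha a-(\beta-1)p,\\
T(aA)&=2a+\alpha a^2-(\beta-1)ap,\\
T(pA)&=2p+(\alpha+1)ap-(\beta-2)p^2 .
\end{align*}
By \eqref{eq:ab}, $\E[a]=\kappa_{\alpha\beta}$. Taking the mean of the first
line and using \eqref{eq:rec},
\[
(\beta-1)\E[p]=1+\alpha\kappa_{\alpha\beta}=\alpha[\psi(\alpha+1)-\psi(s)],
\]
so $\E[p]=\tau_{\alpha\beta}$ for $\beta\ne1$. Next, the terms in $p$, $p^2$ and
$ap$ cancel in the sum
\begin{multline*}
(\beta-2)\big[(1+p)^2+s\,ap\big]+2\,TA+(s-1)\,T(aA)+T(pA)\\
=\beta+2(2\alpha+\beta-1)a+\alpha(s-1)a^2 .
\end{multline*}
Taking means and using \eqref{eq:ab} gives $\Omega_{11}=\omega_{\alpha\beta}$
for $\beta\ne2$. By dominated convergence, $\E[p]$ and $\Omega_{11}$ are
continuous in $(\alpha,\beta)$ on $(0,\infty)^2$. The two singularities are thus
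removable, and both equalities hold everywhere. Their mirror images give
$\E[q]=\tau_{\beta\alpha}$ and $\Omega_{22}=\omega_{\beta\alpha}$, and likewise
$\E[b]=\kappa_{\beta\alpha}$. Finally, since $pq=ab$,
\[
\Omega_{12}=1+\E[p]+\E[q]-(s-1)\E[ab]=\rho
\]
by \eqref{eq:ab}. Writing $G^{-1}$ as the adjugate of $G$ divided by its
determinant gives $\Sigma_2$. \hfill$\square$

\subsection{Moments used in the proofs}

For $t>-\alpha$ and $u>-\beta$ we have
$\E[x^ty^u]=\cB(\alpha+t,\beta+u)/\cB(\alpha,\beta)$. In particular,
$\E[x]=\alpha/s$, $\E[y]=\beta/s$ and $\E[xy]=\alpha\beta/[s(s+1)]$. The
logarithm of this ratio is the cumulant generating function of $(a,b)$. Its
first two derivatives at the origin give
\begin{equation}\label{eq:ab}
\E[a]=\kappa_{\alpha\beta},\quad
\E[a^2]=\psi_1(\alpha)-\psi_1(s)+\kappa_{\alpha\beta}^2,\quad
\E[ab]=\kappa_{\alpha\beta}\kappa_{\beta\alpha}-\psi_1(s),
\end{equation}
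and those along the line $u=-t$ give
\begin{equation}\label{eq:L}
\E[L]=\psi(\alpha)-\psi(\beta),\qquad
\mathrm{Var}(L)=\psi_1(\alpha)+\psi_1(\beta).
\end{equation}
Lastly, $\Gamma(t+1)=t\,\Gamma(t)$ implies that for $t>0$,
\begin{equation}\label{eq:rec}
\psi(t+1)=\psi(t)+t^{-1},\qquad \psi_1(t+1)=\psi_1(t)-t^{-2}.
\end{equation}

\end{document}
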